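\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{The Simulation Cost of Distributionally Robust\\ Selection of the Best}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Robust selection of the best (RSB) seeks, among $k$ simulated alternatives, the one with the best worst-case mean over an ambiguity set of input distributions. We ask how many simulation runs this takes when each run consumes $n$ independent inputs and returns a bounded output. We define the effective size of an ambiguity set and prove that, for every ambiguity set, every valid procedure needs at least a constant times $k$ times the effective size. We then give procedures whose cost is governed by the effective size, both for finite sets and for divergence balls. Over a ball, the worst case is a nonconvex optimization in infinitely many dimensions. Nevertheless, for a chi-square ball of radius $\eta\le1$ around a continuous distribution, the optimal number of runs at fixed precision and confidence is $k(1+\eta)^n$, up to a factor polylogarithmic in $(1+\eta)^n$. There is no other dependence on the run length, and none on the input space. Analogous results hold for all power divergences of order above one. For Kullback--Leibler balls we determine the logarithm of the cost up to a constant factor. Finally, we exhibit a subset of a chi-square ball that is unboundedly more expensive than the ball itself.
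\end{abstract}

\section{Introduction}

A simulation model is driven by an input distribution, and this distribution is rarely known. Fan, Hong and Zhang (2020) proposed to collect the plausible input distributions in an ambiguity set and to select the alternative whose worst-case mean performance over that set is best. They called this problem robust selection of the best (RSB). Their ambiguity set contains $m$ fitted distributions, and their procedures treat the $km$ pairs of an alternative and a distribution as separate systems.

Two issues remain open in that framework, and both are raised in their concluding section. First, plausible distributions resemble one another, so likelihood ratios should allow one run to serve many of them. The number $m$ is then the wrong measure of difficulty. Second, the true distribution is seldom one of the fitted ones. One would like protection against every distribution within a given statistical divergence of a fitted one, but then $m$ is infinite and new procedures are needed.

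The second issue is much harder in simulation than in standard distributionally robust optimization. A run of a queueing model uses not one service time but $n$ of them, all from the same unknown distribution $P$. The mean performance is therefore a polynomial of degree $n$ in $P$. Its maximization over a divergence ball is nonconvex and infinite-dimensional, and the usual dual formula is unavailable. It is not obvious that any finite number of runs suffices, let alone a number that stays bounded as $n$ grows.

In this paper we address both issues through one question: how many runs does robustness cost?

\subsection{Main Contributions}

First, we define the \emph{effective size} of an ambiguity set. It counts the distributions in the set after discounting their overlap over one run. We prove a lower bound of $k/64$ times the effective size. The bound holds for every ambiguity set and every procedure, including sequential procedures that choose the simulation inputs freely (Theorem \ref{thm:lower}). For finite sets, a one-stage procedure gives a corresponding upper bound in which $m$ appears only through a logarithm (Theorem \ref{thm:finite}).

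Second, and this is the main result, we give a procedure with a finite-sample guarantee for every smooth superlinear divergence (Theorem \ref{thm:main}). Consider a chi-square ball of radius $\eta\le 1$ around a continuous distribution, with indifference-zone parameter $\delta$ and error probability $\alpha$. The optimal number of runs $N^*$ satisfies
\begin{equation}\label{eq:intro}
\frac{1-\delta}{64}\,k\,(1+\eta)^n\;\le\;N^*\;\le\;k\,(1+\eta)^n\left(\frac{C(1+n\eta)}{\delta}\right)^{p}\log\frac1\alpha
\end{equation}
for absolute constants $C$ and $p$ (Theorem \ref{thm:rates}). The factor $(1+\eta)^n$ is the second moment of the likelihood ratio of a single distribution on the boundary of the ball. Thus the global search over the ball costs only a polylogarithmic factor more than reweighting to one known distribution. If $n\eta$ is bounded, the cost is bounded however long the runs are.

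Third, we show that this independence of the run length does not follow from small effective size alone. A band of likelihood ratios inside the chi-square ball of radius $1/n$ requires at least of order $n^{1/4}$ runs, although the ball requires only a constant number (Theorem \ref{thm:band}).

Our results concern the number of runs. The exponent $p$ given by our proof is large, and the procedure solves a finite-dimensional nonconvex program after sampling. It shows what is attainable and is not meant for direct implementation.

\subsection{Related Literature}

Three lines of work are relevant. The first is RSB with a finite ambiguity set. Besides Fan et al.\ (2020), it includes Gao et al.\ (2017), Li, Wan and Hong (2025), and the maximin bandit problem of Garivier et al.\ (2016). These papers study how to allocate runs among $km$ systems, and they do not use the overlap between input distributions.

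The second is robust simulation. Hu et al.\ (2012) and Hu and Hong (2015) use likelihood ratios to evaluate worst cases from nominal runs. For $n=1$, the sample complexity of estimating a worst-case mean over a divergence ball is studied by Duchi and Namkoong (2021) and Li (2026), using convex duality. Li (2026) shows that superlinear growth of the divergence is decisive, and uses a truncation like our Lemma \ref{lem:trunc}. For general $n$, Lam (2016) derives expansions for a vanishing radius. Ghosh and Lam (2019) discretize the input space at random and apply a Frank--Wolfe method to the resulting nonconvex problem. To our knowledge, no earlier work determines the number of runs needed for the global worst case when $n>1$. The effective size is a smoothed form of the sum of Shtarkov (1987), and for balls it is close to the importance-sampling threshold of Chatterjee and Diaconis (2018). Our procedure for finite sets combines known ideas: reuse of runs (Feng and Staum 2017), truncated weights (Ionides 2008), and the additive error allocation of Fan et al.\ (2020).

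The third is property testing. The optimum of a dense constraint satisfaction problem can be estimated from a random subproblem (Goldreich et al.\ 1998, Alon et al.\ 2003). See Bei and Wu (2026) for sharp bounds at fixed arity and Bernasconi et al.\ (2026) for large arity. Our Proposition \ref{prop:pool} is a variant of such results with a global convex constraint, and the run length plays the role of the arity. De et al.\ (2021) estimate maximal correlations over Gaussian space with a number of queries that is independent of the dimension. Random grouping of coordinates appears in junta testing (Fischer et al.\ 2004). The main new ingredient here is Proposition \ref{prop:block}, which reduces the run length while preserving both the worst-case mean and the effective size.

Section \ref{sec:form} states the problem and the lower bound. Sections \ref{sec:finite} and \ref{sec:ball} give the procedures for finite sets and for divergence balls. Section \ref{sec:eff} evaluates their cost, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

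\section{Robust Selection with a General Ambiguity Set}\label{sec:form}

There are $k\ge2$ alternatives. An input takes values in a measurable space $\cX$; it may be a vector, such as all the attributes of one customer. One run consumes $n$ inputs.

\begin{assumption}\label{asp:sim}
A procedure may run any alternative $i$ on any input sequence $x\in\cX^n$. The run returns an output in $[0,1]$ whose conditional law, given the past, depends only on $(i,x)$. Its mean $g_i(x)$ is measurable in $x$ and otherwise unknown.
\end{assumption}

The output may be random given $x$, because the model may have further inputs with known distributions. Let $\cP$ be a known, nonempty set of distributions on $\cX$, and write $P^n$ for the $n$-fold product of $P$. The RSB problem is
\[
\min_{1\le i\le k}\mu_i^*,\qquad\text{where}\quad \mu_i^*=\sup_{P\in\cP}\mu_i(P),\quad \mu_i(P)=\int g_i\,dP^n .
\]

\subsection{Indifference-Zone Formulation}

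Fix $\delta\in(0,1)$ and $\alpha\in(0,1/4]$. A procedure chooses its runs sequentially, possibly at random, and returns an alternative $i^*$. It is \emph{statistically valid} if
\[
\Prob\Big\{\mu^*_{i^*}-\min_i\mu^*_i\le\delta\Big\}\ge1-\alpha
\]
for every simulator satisfying Assumption \ref{asp:sim}. This is the criterion of Fan et al.\ (2020). Let $N^*$ be the least $N$ for which some valid procedure never uses more than $N$ runs.

\subsection{Effective Size}

For $\beta\in(0,1)$, the effective size of $\cP$ at level $\beta$ is
\begin{equation}\label{eq:M}
M(\beta)=\inf\big\{\nu(\cX^n):\ P^n(A)\le\nu(A)+\beta\ \text{ for all }P\in\cP\text{ and all measurable }A\big\}.
\end{equation}
The infimum is over finite measures $\nu$, with $\inf\emptyset=\infty$. So $M(\beta)$ is the least mass of a measure that covers all but a fraction $\beta$ of each $P^n$. For a set of $m$ distributions it lies between $1-\beta$ and $(1-\beta)m$. The two ends are attained by identical and by mutually singular distributions.

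\begin{theorem}\label{thm:lower}
For every ambiguity set, $N^*\ge kM(\delta)/64$. The same bound holds for the worst-case expected number of runs of any valid procedure, even if only deterministic outputs in $\{0,1\}$ are allowed.
\end{theorem}

\section{RSB Procedure for Finite Ambiguity Sets}\label{sec:finite}

Let $\cP=\{P_1,\dots,P_m\}$. The covering measure in \eqref{eq:M} also tells us where to sample.

\begin{procedure}[Procedure F: Finite Ambiguity Set]\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Setup.} Choose $\nu$ feasible in \eqref{eq:M} at level $\delta/2$, with mass $M\le2M(\delta/2)$. Let $f_j$ be the density, with respect to $\nu$, of the absolutely continuous part of $P_j^n$. Set $T=\lceil36M\delta^{-2}\log((k+m)/\alpha)\rceil$.
\item \emph{Sampling.} Draw $x^1,\dots,x^T$ independently from $\nu/M$. Run each alternative $i$ on each $x^l$, obtaining $Y_{il}$.
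\item \emph{Selection.} Compute $\bar Y_{ij}=T^{-1}\sum_lY_{il}\,M\min\{1,f_j(x^l)\}$. Return a minimizer of $\max_j\bar Y_{ij}$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:finite}
Procedure F is statistically valid. Hence
\[
\frac{kM(\delta)}{64}\le N^*\le k\left\lceil \frac{72M(\delta/2)}{\delta^{2}}\log\frac{k+m}\alpha\right\rceil .
\]
\end{theorem}

\section{RSB Procedure for Divergence Balls}\label{sec:ball}

Now let $Q$ be a nominal distribution from which we can sample. Write $wQ$ for the measure with density $w$ relative to $Q$, and for $\eta>0$ let
\begin{equation}\label{eq:ball}
\cP=\{wQ:\ w\ge0,\ \E_Qw=1,\ \E_Q\phi(w)\le\eta\}.
\end{equation}

\begin{assumption}\label{asp:phi}
The function $\phi$ is three times continuously differentiable on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi(0)=\phi(0+)$. Moreover, $\phi(t)/t\to\infty$ as $t\to\infty$.
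\end{assumption}

Let $M_\phi(\beta)$ be the least $M$ such that
\begin{equation}\label{eq:Mphi}
\E(w_1\cdots w_n-M)_+\le\beta
\end{equation}
for all i.i.d.\ nonnegative random variables $w_1,\dots,w_n$ with $\E w_1=1$ and $\E\phi(w_1)\le\eta$. This number does not involve $\cX$ or $Q$.

\begin{proposition}\label{prop:size}
For the ball \eqref{eq:ball}, $M(\beta)\le M_\phi(\beta)$, with equality if $Q$ is atomless.
\end{proposition}

\begin{remark}
Independent runs under $Q$ do not suffice, however they are reweighted. Take $n=2$ and a chi-square ball with $\eta\le1$, and split $\cX$ into $D$ cells of equal mass. For inputs in cells $u$ and $v$, let one alternative return $(1+a_ua_v)/2$ and another $(1+a_{uv})/2$, where all the $a$'s are independent random signs. As $D\to\infty$, their worst-case means tend to $(1+\eta)/2$ and $1/2$; the latter holds because the matrix $(a_{uv})$ has norm $O(\sqrt D)$. Yet both produce fair coin flips until some cell is visited twice. A valid procedure must therefore reuse inputs across runs.
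\end{remark}

The following quantities depend only on $\phi$, $n\eta$ and $\delta$. Set
\[
\epsilon=\frac{\delta}{100},\qquad\Lambda=\max\{1,n\eta\},\qquad c_\phi=\max\Big\{1,\ \sup_{t\ne1}\frac{(\sqrt t-1)^2}{\phi(t)}\Big\},\qquad\theta=\frac{\epsilon^2}{c_\phi\Lambda}.
\]
Assumption \ref{asp:phi} makes $c_\phi$ finite. Let $W$ be the least number that is at least $2$ and satisfies $\phi(W)/W\ge\Lambda/\epsilon$. Put $I=[\theta,W]$ and
\begin{equation}\label{eq:K}
K=\max\Big\{W,\ \frac1\theta,\ \max_I\phi'',\ \max_I\frac1{\phi''},\ \max_I|\phi'''|\Big\}.
\end{equation}
Note that $K\ge\max\{\Lambda,1/\epsilon\}\ge100$. For a probability measure $R$ and $\rho>0$, let $\cW(R,\rho)$ be the set of measurable functions $w$ with values in $I$ such that $\E_Rw=1$ and $\E_R\phi(w)\le\rho$.

We will construct, for each alternative, an observation whose mean is close to its worst-case mean. This turns RSB into an ordinary selection problem. We fix an alternative and drop the index $i$.

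\subsection{Blocking: Removing the Run Length}

Let $r=\lceil K^{p_1}\rceil$ and $B=\lceil2K^2\rceil r$, where $p_1$ is an absolute constant. We arrange the inputs in $d$ blocks of length $b$, where
\[
(d,b)=(B,\lfloor n/B\rfloor)\ \text{ if }n\ge B^2,\qquad (d,b)=(n,1)\ \text{ otherwise}.
\]
In both cases $d\le B^2$. Put $R=Q^b$ and $\rho=b\eta$.

A \emph{shuffled run} on blocks $z_1,\dots,z_d\in\cX^b$ takes their $db$ inputs, adds $n-db$ fresh draws from $Q$, and feeds all $n$ inputs to the simulator in uniformly random order. Let $h(z_1,\dots,z_d)$ be its mean output, and define
\[
\Phi(R)=\sup_{w\in\cW(R,\rho)}\int h\,d(wR)^d .
\]
This is a worst-case problem with only $d$ inputs per run. Its adversary appears stronger than the original one, because it may make the inputs within a block dependent. The next result shows that shuffling takes this advantage away.

\begin{proposition}\label{prop:block}
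If the absolute constant $p_1$ is large enough, then the following hold.
\begin{enumerate}
\item[(i)] $\mu^*-3\epsilon\le\Phi(R)\le\mu^*+\epsilon$.
\item[(ii)] Let $w_1,\dots,w_d$ be i.i.d.\ with values in $I$, $\E w_1=1$ and $\E\phi(w_1)\le\rho$. Then
\[\E\big(w_1\cdots w_d-M_\phi(\delta/2)\big)_+\le\delta/2+\epsilon.\]
\end{enumerate}
\end{proposition}

\subsection{Pooling: Removing the Input Space}

Draw a pool of $s$ independent blocks $z_1,\dots,z_s$ from $R$. Let $\hat R$ be the uniform distribution on $[s]=\{1,\dots,s\}$. A function of blocks is read as a function of indices through $a\mapsto z_a$. In particular, $\Phi(\hat R)$ is defined, and it is a maximum over $s$ weights. An adversary who sees the pool could overfit to it, but a pool of polynomial size prevents this.

\begin{proposition}\label{prop:pool}
Let $s=\lceil K^{p_2}\rceil$. If the absolute constant $p_2$ is large enough, then
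$\Prob\{|\Phi(\hat R)-\Phi(R)|\le2\epsilon\}\ge1-\epsilon$.
\end{proposition}

\subsection{The Procedure}

We use median elimination (Even-Dar et al.\ 2006). Given $k$ sources of i.i.d.\ observations in $[0,1]$, it takes at most $Ck\delta^{-2}\log(1/\alpha)$ observations, with $C$ an absolute constant. With probability at least $1-\alpha$, it returns a source whose mean is within $\delta/4$ of the smallest.

\begin{procedure}[Procedure D: Divergence Ball]\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Setup.} Set $M=M_\phi(\delta/2)$ and $T=\lceil MK^{p_3}\rceil$, where $p_3$ is an absolute constant. Steps 1--3 produce one \emph{robust observation} of a given alternative.
\item \emph{Pooling.} Draw a fresh pool $z_1,\dots,z_s$ from $Q^b$.
\item \emph{Sampling.} For $l=1,\dots,T$, draw indices $a_{l1},\dots,a_{ld}$ independently and uniformly from $[s]$. Make a shuffled run on the corresponding blocks, obtaining $Y_l$.
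\item \emph{Reweighting.} The robust observation is $\min\{1,\max_{w\in\cW(\hat R,\rho)}\hat H(w)\}$, where
\[
\hat H(w)=\frac1T\sum_{l=1}^TY_l\,\min\Big\{M,\ \prod_{t=1}^dw(a_{lt})\Big\}.
\]
\item \emph{Selection.} Apply median elimination to independent robust observations of the $k$ alternatives, and return its choice.
\end{enumerate}
\end{procedure}

\subsection{Statistical Validity}

\begin{theorem}\label{thm:main}
There are absolute constants $p_1,p_2,p_3,p$ with the following property. Under Assumptions \ref{asp:sim} and \ref{asp:phi}, for all $\cX$, $Q$, $n$ and $\eta$, Procedure D is statistically valid and uses at most $kM_\phi(\delta/2)K^p\log(1/\alpha)$ runs. In particular, if $Q$ is atomless, then
\[
\frac{kM(\delta)}{64}\le N^*\le kM(\delta/2)\,K^p\log\frac1\alpha .
\]
For every $Q$, the ratio $N^*/k$ is bounded by a finite function of $\phi$, $n\eta$, $\delta$ and $\alpha$ alone.
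\end{theorem}

\begin{remark}
Superlinear growth cannot be dropped. Suppose that $\phi(t)/t\to c<\infty$, and let $w=1-\pi+(\pi/a)1_A$ with $Q(A)=a$. As $a\to0$, the divergence tends to $\phi(1-\pi)+c\pi$, which is below $\eta$ for small $\pi$. Hence $M_\phi(\delta)=\infty$ for $\delta<\pi$. The proof of Proposition \ref{prop:size} does not use the growth condition, so $N^*=\infty$ for such $\delta$ when $Q$ is atomless. This agrees with the dichotomy found by Li (2026) for $n=1$.
\end{remark}

\section{Sample Efficiency}\label{sec:eff}

\subsection{Power and Kullback--Leibler Divergences}

For $q>1$ let $\phi_q(t)=(t^q-1-q(t-1))/(q-1)$. The choice $q=2$ gives the chi-square divergence. The limit $\phi_1(t)=t\log t-t+1$ gives the Kullback--Leibler divergence.

\begin{theorem}\label{thm:rates}
Let $Q$ be atomless.
\begin{enumerate}
\item[(i)] Let $\phi=\phi_q$ with $q>1$, let $\eta\le1$, and put $V=(1+(q-1)\eta)^{n/(q-1)}$. There are constants $C_q$ and $p_q$, depending only on $q$, such that
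\[
\frac{1-\delta}{64}\,kV\le N^*\le kV\left(\frac{C_q(1+\log V)}{\delta}\right)^{p_q}\log\frac1\alpha .
\]
\item[(ii)] Let $\phi=\phi_1$, $n\eta\ge1$ and $\delta\le1/8$. There is an absolute constant $C$ such that
\[
\frac{k}{512}\exp\Big(\frac{n\eta}{8\delta}\Big)\le N^*\le k\exp\Big(\frac{Cn\eta}{\delta}\Big)\log\frac1\alpha .
\]
\end{enumerate}
The upper bounds hold for every $Q$.
\end{theorem}

Part (i) with $q=2$ gives \eqref{eq:intro}. Two consequences bear on modeling.

First, the choice of divergence matters. At a fixed value of $n\eta$, the cost is polynomial in $1/\delta$ for the chi-square ball and exponential in $1/\delta$ for the Kullback--Leibler ball.

Second, the theorem links the simulation budget to the amount of input data, a link that Fan et al.\ (2020, Remark 2) leave open. Suppose the chi-square radius is set to $\eta=c/\ell\le1$, where $\ell$ is the number of data points. At fixed $c$, $\delta$ and $\alpha$, robust selection then takes $O(k)$ runs if and only if $n=O(\ell)$. Beyond that point the cost grows exponentially in $n/\ell$.

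\subsection{A Smaller Ambiguity Set That Costs More}

\begin{theorem}\label{thm:band}
Let $Q$ be uniform on $[0,1)$ and let $\cP=\{wQ:\E_Qw=1,\ |w-1|\le n^{-1/2}\}$. Then $M(\beta)\le e/\beta$ for all $n$. However, for $k=2$, $\delta\le1/20$ and all large $n$, we have $N^*\ge cn^{1/4}$, where $c>0$ is an absolute constant.
\end{theorem}

This band lies inside the chi-square ball of radius $1/n$, for which $N^*$ is bounded in $n$. The reason for the difference is as follows. The worst case over the band depends on the mean absolute effect of a single input. In our example a run reveals only a sum of $n$ such effects, which shows their variance but hides their mean absolute value. For a smooth divergence, Proposition \ref{prop:block} shows that information at the level of blocks is enough.

\section{Concluding Remarks}\label{sec:concl}

The effective size bounds the cost of RSB from below for every ambiguity set. It also governs the cost of finite sets and of smooth superlinear divergence balls. For power divergences it gives the cost up to a polylogarithmic factor.

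Several questions remain. We have not found the optimal power of $1/\delta$ in Theorem \ref{thm:rates}(i), or the constant in the exponent in Theorem \ref{thm:rates}(ii). We have assumed bounded outputs, and our lower bounds are worst-case over simulators, so structure such as monotonicity or regeneration may lower the cost. Finally, Theorem \ref{thm:band} shows that a formula for all ambiguity sets would need a second quantity besides the effective size.

\appendix

\section{Proof of the Lower Bound}

The following lemma finds a set that matters to the adversary but is hard to hit. Its proof is a separation argument in the style of Kelley (1959), followed by the construction of Yosida and Hewitt (1952).

\begin{lemma}\label{lem:hidden}
Let $0<M<M(\delta)$. There is a random measurable set $A\subseteq\cX^n$, taking finitely many values, such that $\sup_{P\in\cP}P^n(A)>\delta$ always and $\Prob\{x\in A\}\le1/M$ for every $x$.
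\end{lemma}

\begin{proof}
Let $\mathcal A$ be the family of measurable sets with $\sup_PP^n(A)>\delta$, and suppose the claim fails. Work in the Banach space of bounded measurable functions. The convex hull of $\{1_A:A\in\mathcal A\}$ is then disjoint from the open convex set $\{f:\sup f<1/M\}$. Take a nonzero continuous linear functional $\lambda$ that separates them and is larger on the hull. The open set contains all nonpositive functions, so $\lambda$ is positive, and we normalize $\lambda(1)=1$. It also contains all constants below $1/M$, so $\lambda(1_A)\ge1/M$ for $A\in\mathcal A$.

Define $\nu_0(A)=\inf\sum_j\lambda(1_{A_j})$, where the infimum is over countable measurable partitions $(A_j)$ of $A$. Then $\nu_0(\cX^n)\le1$. Also $\nu_0$ is countably additive. Indeed, let $A$ be the disjoint union of sets $A^i$. Merging partitions gives $\nu_0(A)\le\sum_i\nu_0(A^i)$. The reverse inequality follows from $\sum_j\lambda(1_{A_j})\ge\sum_i\sum_j\lambda(1_{A_j\cap A^i})$.

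If $A\in\mathcal A$, then in any partition of $A$ some finite union of parts belongs to $\mathcal A$. Hence $M\nu_0(A)\ge1$. If $A\notin\mathcal A$, then $P^n(A)\le\delta$ for all $P\in\cP$. So $M\nu_0$ is feasible in \eqref{eq:M} at level $\delta$, which contradicts $M<M(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $0<M<M(\delta)$ and a valid procedure whose expected number of runs is always at most $N$. Let $A_1,\dots,A_k$ be independent copies of the set in Lemma \ref{lem:hidden}. In configuration $0$, alternative $j$ returns $1_{A_j}(x)$. Configuration $i\ge1$ is the same, except that alternative $i$ returns $0$. In configuration $i$ the only good selection is $i$, so it is selected with probability at least $3/4$.

Run the procedure in all configurations with the same internal randomness. The execution in configuration $i$ is independent of $A_i$. So, with probability at least $7/8$, none of its first $\lfloor M/8\rfloor$ runs of alternative $i$ has its input in $A_i$. Let $N_i$ be the number of runs of alternative $i$ in configuration $0$. If that event occurs and $N_i\le M/8$, then the executions in configurations $0$ and $i$ coincide. By Markov's inequality,
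\[
\Prob\{i\text{ is selected in configuration }0\}\ge\frac34-\frac18-\frac{8\,\E N_i}{M}.
\]
Summing over $i$ gives $8N/M\ge5k/8-1\ge k/8$. Now let $M\uparrow M(\delta)$.
\end{proof}

\section{Proof for Procedure F}

We use the inequalities of Bernstein, McDiarmid and Efron--Stein in their standard forms; see Boucheron et al.\ (2013).

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The measure $\min\{1,f_j\}\nu$ is at most $P_j^n$. Its mass is $1-\sup_A(P_j^n(A)-\nu(A))\ge1-\delta/2$. Hence $\mu_i(P_j)-\delta/2\le\E\bar Y_{ij}\le\mu_i(P_j)$.

Each summand of $\bar Y_{ij}$ lies in $[0,M]$ and has mean at most $1$, so its variance is at most $M$. By Bernstein's inequality, a deviation of $\delta/4$ in a given direction has probability at most $\exp(-T\delta^2/(36M))\le\alpha/(k+m)$.

Let alternative $1$ be best. Exclude an upward deviation for its $m$ distributions, and a downward deviation for one worst-case distribution of each other alternative. This fails with probability at most $\alpha$. When it holds and $i^*\ne1$,
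\[
\mu^*_{i^*}-3\delta/4\le\max_j\bar Y_{i^*j}\le\max_j\bar Y_{1j}\le\mu_1^*+\delta/4.\qedhere
\]
\end{proof}

\section{Proofs for Procedure D}

From here on, $C$ denotes absolute constants, $\|\cdot\|$ is the $L^2$ norm under the reference probability measure, and $\TV$ is the total variation distance. For probability densities $w$ and $w'$ relative to $R$, we use the standard bounds
\begin{equation}\label{eq:tv}
\TV\big((wR)^j,(w'R)^j\big)\le\min\big\{j\,\TV(wR,w'R),\ \sqrt j\,\|\sqrt w-\sqrt{w'}\|\big\}.
\end{equation}
We have $\|\sqrt w-1\|\le\|w-1\|$. If $w$ and $w'$ take values in $I$, then $\|\sqrt w-\sqrt{w'}\|\le\sqrt K\|w-w'\|$.

Put $\psi(u)=\phi(1+u)$ for $1+u\in I$. Extend $\psi$ to a twice continuously differentiable function on $\mathbb R$ by keeping $\psi''$ constant beyond each endpoint. Then $\psi''$ is $K$-Lipschitz and takes values in $[1/K,K]$. In particular,
\begin{equation}\label{eq:psi}
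u^2/(2K)\le\psi(u)\le Ku^2/2,\qquad|\psi'(u)|\le K|u| .
\end{equation}

\subsection{Proof of Proposition \ref{prop:size}}

Let $L$ be the density of $P^n$ relative to $Q^n$. Then $\sup_A(P^n(A)-MQ^n(A))=\E_{Q^n}(L-M)_+$. So $M_\phi(\beta)Q^n$ is feasible in \eqref{eq:M}, which proves the inequality.

Now let $Q$ be atomless and $0<M<M_\phi(\beta)$. Some admissible law satisfies $\E(L-M)_+>\beta$, where $L=w_1\cdots w_n$. Realize $w_1$ as a function on $[0,1]$ and average it over $D_0$ equal intervals. The result is admissible by Jensen's inequality, and it converges in $L^1$ as $D_0\to\infty$. We may therefore assume that $w_1$ is uniform on a list of $D_0$ values.

Split $\cX$ into $D$ cells of equal mass, with $D$ a multiple of $D_0$. Assign each listed value to $D/D_0$ cells, uniformly at random. This gives a random $P=wQ\in\cP$. Let $A$ be the set of $x\in\cX^n$ whose coordinates lie in distinct cells and satisfy $\prod_tw(x_t)>M$. As $D\to\infty$,
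\[
\E P^n(A)\to\E[L;L>M],\qquad\sup_x\Prob\{x\in A\}\to\Prob\{L>M\}.
\]
For any $\nu$ of mass at most $M$, it follows that $\E[P^n(A)-\nu(A)]\ge\E(L-M)_+-o(1)>\beta$ for large $D$. So $\nu$ is infeasible, and $M(\beta)\ge M$.\qed

\subsection{Proof of Proposition \ref{prop:block}}

We need four lemmas. The first restricts densities to the interval $I$, and the second repairs small violations of the constraints.

\begin{lemma}\label{lem:trunc}
For each $P\in\cP$ there is $v\in\cW(Q,\eta)$ with $\TV(P^n,(vQ)^n)\le2\epsilon$.
\end{lemma}

\begin{proof}
Let $P=wQ$. Since $\phi(t)/t$ increases on $[1,\infty)$, we have $\E(w-W)_+\le\eta W/\phi(W)\le\epsilon/n$. Also $\E(w-W)_+\le\E(w-1)_+=\E(1-w)_+$. So there is $\kappa\in[0,1]$ for which $w'=\min\{w,W\}+\kappa(1-w)_+$ has mean one. The function $w'$ lies between $w$ and $1$, so $\E\phi(w')\le\eta$. Moreover, $\TV(wQ,w'Q)\le\epsilon/n$.

Put $v=(1-\theta)w'+\theta$, which belongs to $\cW(Q,\eta)$. By convexity of $t\mapsto(\sqrt a-\sqrt t)^2$,
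\[
\|\sqrt{w'}-\sqrt v\|^2\le\theta\|\sqrt{w'}-1\|^2\le\theta c_\phi\eta\le\epsilon^2/n .
\]
Apply \eqref{eq:tv} to both steps.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $R'$ be a probability measure and $\rho'>0$. Suppose that $w$ takes values in $I$, $|\E_{R'}w-1|\le\zeta$ and $\E_{R'}\phi(w)\le\rho'+\zeta$. Then some $w^\circ\in\cW(R',\rho')$ satisfies $\|w-w^\circ\|\le3\sqrt{K\zeta}$.
\end{lemma}

\begin{proof}
Let $u=w-1$. If $\E u>0$, put $u'=u-\kappa u_+$ with $\kappa=\E u/\E u_+\le1$. Then $\E u'=0$ and $\|u-u'\|^2\le K\kappa\E u_+\le K\zeta$. If $\E u<0$, shrink the negative part in the same way. If $\E u=0$, put $u'=u$. In all cases $1+u'\in I$ and $\E\psi(u')\le\rho'+\zeta$.

Now put $w^\circ=1+(1-\kappa')u'$ with $\kappa'=\zeta/(\rho'+\zeta)$. It is feasible by convexity. By \eqref{eq:psi}, $\|\kappa'u'\|^2\le2K\kappa'^2(\rho'+\zeta)\le2K\zeta$.
\end{proof}

The third lemma shows that a smooth divergence is nearly additive over a block.

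\begin{lemma}\label{lem:add}
Let $U_1,\dots,U_b$ be i.i.d., bounded and centered, with $b\,\E U_1^2\le\sigma^2$. Let $S=\sum_tU_t$. Then
\[
|\E\psi(S)-b\,\E\psi(U_1)|\le K\sigma^3/2,\qquad\Var\Big(\psi'(S)-\sum_t\psi'(U_t)\Big)\le K^2\sigma^4 .
\]
\end{lemma}

\begin{proof}
Let $S'=U_1+\dots+U_{t-1}$. By Taylor's formula and independence,
\[
\E[\psi(S'+U_t)-\psi(S')-\psi(U_t)]=\E\Big[U_t^2\int_0^1(1-y)\big(\psi''(S'+yU_t)-\psi''(yU_t)\big)\,dy\Big].
\]
The right side is at most $K\sigma\E U_1^2/2$ in absolute value. Summing over $t$ proves the first claim.

For the second, setting $U_t$ to zero changes $\psi'(S)-\sum_j\psi'(U_j)$ by
\[
\Big|\int_0^{U_t}\big(\psi''(S-U_t+y)-\psi''(y)\big)\,dy\Big|\le K|S-U_t||U_t| .
\]
The Efron--Stein inequality bounds the variance by $\sum_tK^2\sigma^2\E U_t^2\le K^2\sigma^4$.
\end{proof}

The fourth lemma shows that shuffling destroys dependence within blocks, at a rate that does not depend on the block length. Let $\Sym$ denote averaging over all permutations of the coordinates.

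\begin{lemma}\label{lem:mix}
Let $b\ge2$, and let $w$ be a symmetric probability density relative to $Q^b$ with $r\|w-1\|^2\le1$. Let $v$ be the density of its one-coordinate marginal. Then the densities $\Sym(w^{\otimes r})$ and $v^{\otimes rb}$ on $\cX^{rb}$ are within total variation distance $4/\sqrt r$.
\end{lemma}

\begin{proof}
We use the orthogonal decomposition $f=\sum_{\Gamma\subseteq[rb]}f_\Gamma$ of Hoeffding (1948) in $L^2(Q^{rb})$. Here $f_\Gamma$ depends only on the coordinates in $\Gamma$ and is centered in each of them. Let $\kappa(\Gamma)$ be the number of blocks that $\Gamma$ meets. Put $u=v-1$. The first-order components of $w$ are the functions $u(x_t)$, so $b\|u\|^2\le\|w-1\|^2$. The components of a tensor product are products of components. Therefore
\[
\sum_\Gamma2^{\kappa(\Gamma)}\|(w^{\otimes r})_\Gamma\|^2=(1+2\|w-1\|^2)^r\le e^2,\qquad
\sum_\Gamma2^{\kappa(\Gamma)}\|(v^{\otimes rb})_\Gamma\|^2\le(1+2\|u\|^2)^{rb}\le e^2 .
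\]
So $f=w^{\otimes r}-v^{\otimes rb}$ satisfies $\sum_\Gamma2^{\kappa(\Gamma)}\|f_\Gamma\|^2\le4e^2$. If $\Gamma$ has at most one element in each block, both densities have the component $\prod_{t\in\Gamma}u(x_t)$. Hence $f_\Gamma=0$ unless $\kappa(\Gamma)<|\Gamma|$.

All components of $\Sym f$ of order $j$ have the same kernel, namely the average of the symmetrized kernels of the $f_\Gamma$ with $|\Gamma|=j$. By the triangle and Cauchy--Schwarz inequalities, the order-$j$ part of $\Sym f$ has squared norm at most
\[
\binom{rb}{j}^{-1}\Big(\sum_{|\Gamma|=j}\|f_\Gamma\|\Big)^2\le\E\big[2^{-\kappa(\Gamma_j)};\ \kappa(\Gamma_j)<j\big]\sum_{|\Gamma|=j}2^{\kappa(\Gamma)}\|f_\Gamma\|^2 ,
\]
where $\Gamma_j$ is a uniformly random set of size $j$.

Draw the elements of $\Gamma_j$ one at a time. If the first $t\le r$ of them lie in distinct blocks, the next one falls in one of those blocks with probability $t(b-1)/(rb-t)\le t/r$. In that case $\kappa(\Gamma_j)\ge t$. So the expectation above is at most $\sum_{t\ge1}2^{-t}t/r=2/r$. Summing over $j$ gives $\|\Sym f\|^2\le8e^2/r$. The total variation distance is at most $\|\Sym f\|/2\le4/\sqrt r$.
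\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $\mu^\circ=\sup_{v\in\cW(Q,\eta)}\mu(vQ)$. By Lemma \ref{lem:trunc}, $\mu^*-2\epsilon\le\mu^\circ\le\mu^*$. If $b=1$, then $\Phi(R)=\mu^\circ$, and (ii) follows from the definition of $M_\phi$. So assume $n\ge B^2$. Then $d=B$ and $n-Bb<B\le b$.

Put $\sigma^2=2K^2/B$. Then $r\sigma^2\le1$, and $2K\rho\le\sigma^2$ because $\rho\le\Lambda/B$. By \eqref{eq:psi}, every $w\in\cW(R,\rho)$ has $\|w-1\|\le\sigma$, and every $v\in\cW(Q,\eta)$ has $b\|v-1\|^2\le\sigma^2$. Write
\[
F(w)=\int h\,d(wR)^B,\qquad F_1(v)=\int h\,d(vQ)^{Bb}.
\]
Applying \eqref{eq:tv} to the $n-Bb$ leftover inputs gives
\begin{equation}\label{eq:rem}
|F_1(v)-\mu(vQ)|\le\sigma\qquad\text{for }v\in\cW(Q,\eta).
\end{equation}
For densities $v$ and $v'$ with values in $I$, \eqref{eq:tv} also gives
\begin{equation}\label{eq:F1}
|F_1(v)-F_1(v')|\le\sqrt{BKb}\,\|v-v'\| .
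\end{equation}

The function $h$ is invariant under all permutations of its $Bb$ inputs. Symmetrizing $w\in\cW(R,\rho)$ therefore preserves $F(w)$, and it preserves feasibility by convexity. For symmetric $w$, let $v_w$ be its marginal density, which takes values in $I$. Split the $B$ blocks into $\lceil2K^2\rceil$ groups of $r$ blocks, and apply Lemma \ref{lem:mix} to each group. This gives
\begin{equation}\label{eq:mix}
|F(w)-F_1(v_w)|\le4\lceil2K^2\rceil/\sqrt r\le CK^3B^{-1/2}.
\end{equation}

\emph{From blocks to single inputs.} Let $w\in\cW(R,\rho)$ be symmetric. Put $u=v_w-1$, $S=\sum_{t\le b}u(x_t)$ and $\Delta=w-1-S$. The function $\Delta$ is orthogonal to every function of a single coordinate, and $\|S\|^2+\|\Delta\|^2\le\sigma^2$. Hence $\E[\psi'(S)\Delta]$ is the covariance of $\Delta$ with $\psi'(S)-\sum_t\psi'(u(x_t))$. By convexity and Lemma \ref{lem:add},
\[
b\eta\ge\E\psi(S+\Delta)\ge\E\psi(S)+\E[\psi'(S)\Delta]\ge b\,\E\psi(u)-2K\sigma^3 .
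\]
Lemma \ref{lem:repair}, with $\zeta=2K\sigma^3/b$, gives $v\in\cW(Q,\eta)$ with $\sqrt b\,\|v-v_w\|\le5K\sigma^{3/2}$. Note that $\sqrt{BK}\,K\sigma^{3/2}\le2K^3B^{-1/4}$. So \eqref{eq:rem}--\eqref{eq:mix} yield $\Phi(R)\le\mu^\circ+CK^3B^{-1/4}$.

\emph{From single inputs to blocks.} Let $v=1+u\in\cW(Q,\eta)$ and $S=\sum_{t\le b}u(x_t)$. The function $1+S$ may leave $I$, so we damp it. Put $S_0=0$ and
\[
S_t=S_{t-1}+(1-2|S_{t-1}|)_+\,u(x_t).
\]
If $|S_{t-1}|\le1/2$, then $S_t$ is a convex combination of $\pm1/2$ and $u(x_t)$. Otherwise $S_t=S_{t-1}$. Hence $1+S_t\in I$ for all $t$. The process $(S_t)$ is a martingale with $\|S_t\|\le\sigma$, and
\[
\|S_b-S\|^2\le\sum_t4\|S_{t-1}\|^2\|u\|^2\le4\sigma^4 .
\]
By \eqref{eq:psi}, $|\psi(y)-\psi(y')|\le K|y-y'|(|y|+|y'|)/2$. With Lemma \ref{lem:add}, this gives
\[
\E\psi(S_b)\le\E\psi(S)+2K\sigma^3\le\rho+3K\sigma^3 .
\]
Applying Lemma \ref{lem:repair} to $1+S_b$, we obtain $w\in\cW(R,\rho)$ with $\|w-1-S\|\le8K\sigma^{3/2}$. Symmetrizing $w$ preserves this bound, because $S$ is symmetric. Projecting on the first-order components gives $\sqrt b\,\|v_w-v\|\le8K\sigma^{3/2}$. Now \eqref{eq:rem}--\eqref{eq:mix} yield $\Phi(R)\ge\mu^\circ-CK^3B^{-1/4}$.

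Since $K\ge1/\epsilon\ge100$, a large absolute $p_1$ makes $CK^3B^{-1/4}\le\epsilon$. This proves (i).

\emph{The tail bound.} Extend $w_1,\dots,w_B$ to an i.i.d.\ sequence. Put $L_j=w_1\cdots w_j$ and $e_j=\E(L_j-M_\phi(\delta/2))_+$. By Jensen's inequality, $e_j$ is nondecreasing in $j$. For $j\le B$, \eqref{eq:tv} gives
\[
e_B-e_j\le\E(L_B-L_j)_+=\E(L_{B-j}-1)_+\le\sigma\sqrt{B-j}.
\]
Consider a variable that equals $w_1$ with probability $1/b$ and equals $1$ otherwise. It is admissible in \eqref{eq:Mphi}. Hence $\E e_\tau\le\delta/2$, where $\tau$ is binomial with parameters $n$ and $1/b$. We have $\E\tau\ge B$ and $\Var\tau\le2B$. Therefore
\[
e_B\le\E e_\tau+\sigma\,\E\sqrt{(B-\tau)_+}\le\delta/2+\sigma(2B)^{1/4}\le\delta/2+2KB^{-1/4}\le\delta/2+\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:pool}}

For any $w$ with values in $I$, let $F(w)$ be the integral of $h$ under the $d$-fold product of $wR/\E_Rw$. Define $\hat F(w)$ in the same way from $\hat R$, and write $\hat\E$ for expectation under $\hat R$. If $\E_Rw'=1$, then $\TV(wR/\E_Rw,\,w'R)\le\E_R|w-w'|$. Hence
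\begin{equation}\label{eq:lip}
|F(w)-F(w')|\le d\,\|w-w'\|,
\end{equation}
and the same holds for $\hat F$ when $\hat\E w'=1$. Let $J$ be a positive integer to be chosen.

\emph{Step 1: a nearly optimal weight has a short description.} We combine Maurey's sampling argument (Pisier 1981) with sample compression (Littlestone and Warmuth 1986). Put $\lambda=\epsilon/K$. Let $\hat w$ maximize $\hat F(w)-\lambda\|w\|^2$ over the compact convex set $\cW(\hat R,\rho)$. Since $\|w\|^2\le K$ on this set, $\hat F(\hat w)\ge\Phi(\hat R)-\epsilon$. Define
\[
\gamma(a)=\int h(a,y)\,(\hat w\hat R)^{d-1}(dy).
\]
Since $h$ is symmetric, the first-order condition reads $\langle d\gamma-2\lambda\hat w,\,w-\hat w\rangle\le0$ for all feasible $w$. Equivalently, $\hat w=\Pi(d\gamma/(2\lambda))$, where $\Pi$ is the projection on $\cW(\hat R,\rho)$ in $L^2(\hat R)$.

Draw $y^1,\dots,y^J$ independently from $(\hat w\hat R)^{d-1}$. The average $J^{-1}\sum_jh(\cdot,y^j)$ has expected squared distance at most $1/(4J)$ from $\gamma$. So there are $y^1,\dots,y^J\in[s]^{d-1}$ for which
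\[
\bar\gamma=J^{-1}\Big\lfloor\sum_jh(\cdot,y^j)\Big\rfloor\quad\text{satisfies}\quad\|\bar\gamma-\gamma\|\le2/\sqrt J .
\]
Put $\tilde w=\Pi(d\bar\gamma/(2\lambda))$. The projection is nonexpansive, so $\|\tilde w-\hat w\|\le dK^2/\sqrt J$.

The feasible set is invariant under permutations of $[s]$, and the projection is unique. Hence $\tilde w$ is constant on each level set of $\bar\gamma$. Round its values down to the grid $\theta+J^{-1}\mathbb Z$. The result has the form
\begin{equation}\label{eq:desc}
w=f\Big(\Big\lfloor\sum_jh(\cdot,y^j)\Big\rfloor\Big),
\end{equation}
where $f$ maps $\{0,\dots,J\}$ to grid points in $I$. By \eqref{eq:psi} and \eqref{eq:lip},
\begin{equation}\label{eq:short}
\hat F(w)\ge\Phi(\hat R)-\epsilon-2d^2K^2/\sqrt J,\qquad|\hat\E w-1|\le1/J,\qquad\hat\E\phi(w)\le\rho+K^2/J .
\end{equation}
Formula \eqref{eq:desc} defines $w$ on all of $\cX^b$. It is determined by the description $(y^1,\dots,y^J,f)$ and by at most $Jd$ blocks of the pool. There are at most $s^{Jd}(2KJ)^{J+1}$ descriptions.

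\emph{Step 2: concentration.} First fix a function $w:\cX^b\to I$. Each index has mass at most $K^2/s$ under $w\hat R/\hat\E w$. So replacing one block of the pool changes each of the three statistics
\[
\hat F(w),\qquad\hat\E w,\qquad\hat\E\phi(w)
\]
by at most $dK^3/s$. The last two are unbiased for $\E_Rw$ and $\E_R\phi(w)$.

The first has bias at most $d^2K^4/s$ for $F(w)$. To see this, propose indices uniformly, accept index $a$ with probability $w(z_a)/W$, and stop after $d$ acceptances. Given the pool, the accepted indices are i.i.d.\ from $w\hat R/\hat\E w$. Until an index repeats, this sampler can be coupled with one that proposes fresh draws from $R$, and whose output is i.i.d.\ from $wR/\E_Rw$. The latter accepts with probability at least $K^{-2}$, so its number of proposals has second moment at most $2d^2K^4$. A repeat therefore has probability at most $d^2K^4/s$.

Now fix a description and the function $w$ that it defines. In the pool, replace the blocks on which $w$ depends by independent copies, keeping $w$ unchanged. This moves each statistic by at most $Jd^2K^3/s$, and the new pool is independent of $w$. By McDiarmid's inequality, each new statistic deviates from its conditional mean by more than $t$ with probability at most $2\exp(-2t^2s/(d^2K^6))$.

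Fix also $w^*\in\cW(R,\rho)$ with $F(w^*)\ge\Phi(R)-\epsilon$. Take a union bound over $w^*$ and all descriptions. If $s\ge2KJ$, then with probability at least $1-\epsilon$, all three statistics of all these functions are within
\[
\zeta=Cd^2K^4J\sqrt{(\log s)/s}
\]
of their counterparts under $R$.

\emph{Step 3: comparison.} Work on this event. Apply Lemma \ref{lem:repair} under $R$ to the function in \eqref{eq:short}, and under $\hat R$ to $w^*$. With \eqref{eq:lip}, we obtain
\begin{align*}
\Phi(R)&\ge\Phi(\hat R)-\epsilon-2d^2K^2/\sqrt J-\zeta-3d\sqrt{K(\zeta+K^2/J)},\\
\Phi(\hat R)&\ge\Phi(R)-\epsilon-\zeta-3d\sqrt{K\zeta}.
\end{align*}
Both $d$ and $1/\epsilon$ are bounded by absolute powers of $K$. Choose first $J$ and then $s$ as large absolute powers of $K$, rounded up. Both total errors are then at most $2\epsilon$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:trunc}, \eqref{eq:psi} and the inequality $(L-M)_+\le L^2/M$, the left side of \eqref{eq:Mphi} is at most $2\epsilon+(1+2K\eta)^n/M$. Hence
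\[
1/2\le M_\phi(\delta/2)\le3e^{2K\Lambda}/\delta .
\]
So the procedure is well defined, and the last assertion of the theorem follows from the first.

Condition on the pool, and let $H(w)$ be the conditional mean of $\hat H(w)$. By Proposition \ref{prop:block}(ii),
\begin{equation}\label{eq:H}
\hat F(w)-\delta/2-\epsilon\le H(w)\le\hat F(w)\qquad\text{for all }w\in\cW(\hat R,\rho).
\end{equation}
The summands of $\hat H(w)$ are i.i.d., lie in $[0,M]$, and have variance at most $M$. Bernstein's inequality gives
\[
\Prob\{|\hat H(w)-H(w)|>\epsilon\}\le2\exp(-T\epsilon^2/(3M)).
\]

Partition $\cW(\hat R,\rho)$ into at most $(3dK^2)^s$ cells, within each of which every coordinate of $\log w$ varies by at most $\epsilon/d$. Within a cell, $\hat H$ and $H$ each vary by a factor of at most $e^\epsilon$. Choose one point in each cell. For a large absolute $p_3$,
\[
T\ge3M\epsilon^{-2}\big(s\log(3dK^2)+\log(2/\epsilon)\big).
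\]
So, with probability at least $1-\epsilon$, we have $|\hat H-H|\le\epsilon$ at all the chosen points. Since $H\le1$, it follows that $|\hat H-H|\le4\epsilon$ on all of $\cW(\hat R,\rho)$.

Combine this with \eqref{eq:H} and Propositions \ref{prop:block}(i) and \ref{prop:pool}. With probability at least $1-2\epsilon$, the robust observation lies in $[\mu^*-\delta/2-10\epsilon,\ \mu^*+7\epsilon]$. It always lies in $[0,1]$. Its mean therefore lies in
\[
[\mu^*-\delta/2-12\epsilon,\ \mu^*+9\epsilon].
\]
When median elimination succeeds, $\mu^*_{i^*}-\min_i\mu_i^*\le\delta/2+21\epsilon+\delta/4\le\delta$. The number of runs is at most $Ck\delta^{-2}T\log(1/\alpha)\le kMK^p\log(1/\alpha)$ for an absolute $p$. The two-sided bound follows from Theorem \ref{thm:lower} and Proposition \ref{prop:size}.\qed

\section{Proofs for Section \ref{sec:eff}}

\subsection{Proof of Theorem \ref{thm:rates}}

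By Theorem \ref{thm:main} and Proposition \ref{prop:size}, it suffices to estimate $M_\phi$ and $K$. Write $L=w_1\cdots w_n$.

(i) The divergence constraint is $\E w_1^q\le1+(q-1)\eta$, so $\E L^q\le V^{q-1}$. Since $(L-M)_+\le L^qM^{1-q}$, we get $M_\phi(\beta)\le V\beta^{-1/(q-1)}$.

Conversely, let $w_1$ equal $V^{1/n}$ with probability $V^{-1/n}$, and $0$ otherwise. This law is admissible, and $\E(L-M)_+=1-M/V$ for $0\le M\le V$. So $M_\phi(\beta)\ge(1-\beta)V$.

Next, $\phi_q''(t)=qt^{q-2}$, and $\phi_q(t)/t\ge\Lambda/\epsilon$ once $t^{q-1}\ge q+(q-1)\Lambda/\epsilon$. Hence $K$ is at most a power of $C_q\Lambda/\delta$, with an exponent that depends only on $q$. Finally, for $\eta\le1$, concavity gives $\log V\ge n\eta(\log q)/(q-1)$. So $\Lambda\le C_q(1+\log V)$.

(ii) We have $\E[L\log L]\le n\eta$ and $L\log L\ge-1$. For $M>1$ it follows that
\[
\E(L-M)_+\le\frac{\E[L(\log L)_+]}{\log M}\le\frac{n\eta+1}{\log M}.
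\]
So $M_\phi(\delta/2)\le\exp(4n\eta/\delta)$. Also $W\le\exp(1+\Lambda/\epsilon)$ and $\phi_1''(t)=1/t$, so $K\le\exp(Cn\eta/\delta)$.

For the lower bound, put $\pi=4\delta/n$ and $a=\exp(n\eta/(8\delta))-1\ge1$. Let $w_1$ equal $1-\pi+a$ with probability $\pi/a$, and $1-\pi$ otherwise. Then $\E w_1=1$ and
\[
\E[w_1\log w_1]\le(\pi/a)(1+a)\log(1+a)\le2\pi\log(1+a)=\eta .
\]
Let $A$ be the event that some $w_t$ takes the larger value. Then $\Prob(A)\le4\delta/a$ and $\E[L;A]\ge1-(1-\pi)^n\ge2\delta$. Hence $\E(L-M)_+\ge2\delta-4\delta M/a>\delta$ for $0\le M<a/4$. Thus $M_\phi(\delta)\ge a/4\ge\exp(n\eta/(8\delta))/8$.\qed

\subsection{Proof of Theorem \ref{thm:band}}

For $P\in\cP$, the density $L$ of $P^n$ satisfies $\E L^2\le(1+1/n)^n\le e$. So $(e/\beta)Q^n$ is feasible in \eqref{eq:M}. The lower bound uses moment matching and Lindeberg's replacement method.

\emph{Two types of alternatives.} Split $[0,1)$ into $D$ equal cells, give each cell a label in $[-2,2]$, and let $a(x)$ be the label of the cell containing $x$. If $x_1,\dots,x_n$ lie in distinct cells, a run returns a Bernoulli variable with mean
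\[
\frac12+\frac14\sin\Big(n^{-1/2}\sum_ta(x_t)\Big).
\]
Otherwise it returns a fair coin flip. Let $\pi_0$ be uniform on $\{-1,1\}$. Let $\pi_1$ give mass $1/8$ to each of $\pm2$ and mass $3/4$ to $0$. Their first three moments agree, while their mean absolute values are $m_0=1$ and $m_1=1/2$.

Draw the labels independently from $\pi_j$, and let $D\to\infty$ with $n$ fixed. The label frequencies converge to $\pi_j$, and the probability that a run repeats a cell vanishes uniformly over $\cP$. At the limiting frequencies, $\tau=\sqrt n\,\E_Pa$ ranges over $[-m_j,m_j]$ as $P$ ranges over $\cP$, and $\E_Pa^2=1+O(n^{-1/2})$. So, uniformly over $\cP$,
\[
\big(\E_Pe^{\mathrm ia/\sqrt n}\big)^n=\Big(1+\frac{\mathrm i\tau-1/2}{n}+O(n^{-3/2})\Big)^n=e^{\mathrm i\tau-1/2}+O(n^{-1/2}).
\]
The worst-case mean therefore converges in probability to $\frac12+\frac14e^{-1/2}\sin m_j+O(n^{-1/2})$. The leading terms for the two types differ by $\frac14e^{-1/2}(\sin1-\sin\frac12)>0.054>\delta$.

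\emph{Interpolation.} For $t\in[0,1]$, draw the labels of alternative $1$ independently from $(1-t)\pi_0+t\pi_1$, and those of alternative $2$ from $t\pi_0+(1-t)\pi_1$. Let $G(t)$ be the probability that a given valid procedure selects alternative $1$. For large $n$, and then large $D$, validity gives $G(1)-G(0)\ge1/3$.

Suppose that the procedure makes $N\le\sqrt n$ runs; otherwise there is nothing to prove. Fix its internal randomness. An output sequence $y\in\{0,1\}^N$ then determines all the runs. Given the labels, its probability $\ell(y)$ is a product of $N$ factors in $[1/4,3/4]$.

Let $a_c$ be one of the $2D$ labels. Let $N_c(y)$ be the number of runs of the corresponding alternative whose inputs lie in distinct cells, one of which is $c$. Then $N_c\le N$ and $\sum_cN_c\le Nn$. Only $N_c$ factors depend on $a_c$. The $j$th derivative of each is at most $n^{-j/2}$ times that factor in absolute value. By the product rule,
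\[
|\partial_{a_c}^j\ell(y)|\le(N_c(y)/\sqrt n)^j\,\ell(y).
\]
The case $j=1$ shows that $\ell(y)$ varies by a factor of at most $e^4$ over $a_c\in[-2,2]$. Expand $\ell(y)$ to third order in $a_c$ and use the matching moments. With the other labels fixed,
\[
\big|\E_{a_c\sim\pi_1}\ell(y)-\E_{a_c\sim\pi_0}\ell(y)\big|\le Cn^{-2}N_c(y)^4\min_{a_c\in[-2,2]}\ell(y).
\]
Sum over $c$ and $y$, and average over the other labels and the internal randomness. This gives
\[
|G'(t)|\le Cn^{-2}\,\E\sum_cN_c^4\le CN^4/n .
\]
Hence $CN^4/n\ge1/3$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., W. Fernandez de la Vega, R. Kannan and M. Karpinski (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. System Sci.} 67.

Bei, X. and W. Wu (2026). The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.

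Bernasconi, M., M. Castiglioni, A. Celli, G. Farina and G. Malavolta (2026). A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.

De, A., E. Mossel and J. Neeman (2021). Robust testing of low-dimensional functions. \emph{Proc. STOC}. arXiv:2004.11642.

Duchi, J. and H. Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.} 49.

Even-Dar, E., S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.} 7.

Fan, W., L. J. Hong and X. Zhang (2020). Distributionally robust selection of the best. \emph{Management Sci.} 66. arXiv:1903.05828.

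Feng, M. and J. Staum (2017). Green simulation: Reusing the output of repeated experiments. \emph{ACM Trans. Model. Comput. Simul.} 27.

Fischer, E., G. Kindler, D. Ron, S. Safra and A. Samorodnitsky (2004). Testing juntas. \emph{J. Comput. System Sci.} 68.

Gao, S., H. Xiao, E. Zhou and W. Chen (2017). Robust ranking and selection with optimal computing budget allocation. \emph{Automatica} 81.

Garivier, A., E. Kaufmann and W. M. Koolen (2016). Maximin action identification: A new bandit framework for games. \emph{Proc. COLT}. arXiv:1602.04676.

Ghosh, S. and H. Lam (2019). Robust analysis in stochastic simulation: Computation and performance guarantees. \emph{Oper. Res.} 67.

Goldreich, O., S. Goldwasser and D. Ron (1998). Property testing and its connection to learning and approximation. \emph{J. ACM} 45.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

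Hu, Z., J. Cao and L. J. Hong (2012). Robust simulation of global warming policies using the DICE model. \emph{Management Sci.} 58.

Hu, Z. and L. J. Hong (2015). Robust simulation of stochastic systems with input uncertainties modeled by statistical divergences. \emph{Proc. Winter Simulation Conference}.

Ionides, E. L. (2008). Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17.

Kelley, J. L. (1959). Measures on Boolean algebras. \emph{Pacific J. Math.} 9.

Lam, H. (2016). Robust sensitivity analysis for stochastic systems. \emph{Math. Oper. Res.} 41.

Li, Y. (2026). Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

Li, Z., Y. Wan and L. J. Hong (2025). Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.

Littlestone, N. and M. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

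Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.

Yosida, K. and E. Hewitt (1952). Finitely additive measures. \emph{Trans. Amer. Math. Soc.} 72.

}

\end{document}
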